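# Single Mark Changes Characterize Nested Markov Equivalence of Directed Acyclic Graphs with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed acyclic graph (DAG) with latent variables can entail equality constraints that are not conditional independence relations. Call two such DAGs nested Markov equivalent if they entail the same polynomial equalities for every choice of finite state spaces for the observed variables, the latent state spaces being unrestricted. Every such DAG is represented by a maximal arid graph.

We prove that two maximal arid graphs are equivalent in this sense if and only if they are connected by single mark changes that obey a simple graphical rule. At most four changes per edge are needed. This extends the theorem of Zhang and Spirtes (2005) from conditional independence to all equality constraints. It also identifies, in polynomial time, all arrowheads shared by an equivalence class.

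## 1 INTRODUCTION

Chickering (1995) showed that Markov equivalent DAGs are connected by reversals of covered edges. Zhang and Spirtes (2005) found the analogue for DAGs with latent variables: Markov equivalent directed maximal ancestral graphs (DMAGs) are connected by single mark changes (see also Tian 2005). Such theorems describe a whole equivalence class by one local rule.

A DMAG, however, keeps only the conditional independence relations of the DAG it represents. Consider

$$1\to2,\quad 1\to3,\quad 2\to3,\quad 3\to4,\quad 2\leftrightarrow4, \tag{1}$$

where the bi-directed edge stands for a latent common cause. This graph entails no conditional independence, so its DMAG is complete. Yet it entails that $\sum_{y_2}p(y_4\mid y_1,y_2,y_3)\,p(y_2\mid y_1)$ does not depend on $y_1$ (Verma and Pearl 1990). Constraints of this kind define the nested Markov model (Tian and Pearl 2002, Richardson et al. 2023). Evans (2018) proved that, for discrete observed variables, there are no further equality constraints.

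The corresponding equivalence relation is much less understood. Shpitser et al. (2014) explored it on four vertices. Shpitser et al. (2018) showed that it suffices to study maximal arid graphs. For linear Gaussian bow-free models there are separate necessary and sufficient conditions (Nowzohour et al. 2017) and a randomized algebraic test (van Ommen 2024). Dai et al. (2026) give a transformational characterization for linear non-Gaussian models. We know of no published one for nested Markov models.

This paper supplies one, for equivalence over all finite state spaces. The outline follows Zhang and Spirtes: remove as many arrowheads as possible, then reverse covered edges. They could draw on an existing theory of invariant marks to justify this outline. Here that theory has to be built, and doing so is most of the work.

The rest of this section gives definitions and the results we use. Section 2 proves the characterization, and Section 3 discusses its limits.

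### 1.1 MAXIMAL ARID GRAPHS

An **acyclic directed mixed graph (ADMG)** has directed and bi-directed edges and no directed cycle. A pair of vertices may carry one edge of each kind. If $a\leftrightarrow b$, then $a$ and $b$ are **spouses**. We write $\mathrm{pa}(R)$ and $\mathrm{sp}(R)$ for the sets of all parents and all spouses of members of $R$; these sets may meet $R$. The subgraph of $G$ induced on $R$ is $G_R$.

A nonempty set $R$ is **connected** if the bi-directed edges of $G_R$ connect it. The maximal connected subsets of $R$ are its **districts**. The **sinks** of $R$, written $\sigma(R)$, are its members with no child in $R$.

**Definition 1 (maximal arid).** *An ADMG is a **maximal arid graph (MArG)** if*

*(a1) every connected set with exactly one sink is a singleton; and*

*(a2) whenever a connected set has exactly two sinks, they are spouses.*

This restates the definition of Shpitser et al. (2018). By (a1), a MArG has at most one edge between two vertices. Every DMAG is a MArG, and so is the graph (1). Induced subgraphs of MArGs are MArGs.

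### 1.2 NESTED MARKOV EQUIVALENCE

Give each vertex $v$ a variable $Y_v$ with $r_v\ge1$ states. A **$G$-model** places an independent finite latent variable on each bi-directed edge. It gives each vertex a **mechanism** $f_v$, which is a conditional distribution of $Y_v$ given its parents and its incident latent variables. Let $\mathcal Z(G)$ be the Zariski closure of the set of resulting laws of $Y$, that is, the common zero set of the polynomials that vanish on them.

**Definition 2 (equivalence).** *Two ADMGs on the same vertex set $V$ are **(nested Markov) equivalent** if $\mathcal Z(G)=\mathcal Z(H)$ for every choice of the numbers $r_v$.*

Taking $r_v=1$ outside $U$ shows that if $G$ and $H$ are equivalent, then so are $G_U$ and $H_U$.

Say that a connected set $R$ **witnesses** $C$ if $\sigma(R)\subseteq C\subseteq R\cup\mathrm{pa}(R)$. Let $\mathcal A(G)$ be the family of witnessed sets.

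**Proposition 1 (Evans 2018, Evans and Richardson 2019).** *$\mathcal Z(G)$ is the Zariski closure of the nested Markov model of $G$. It is also the Zariski closure of the observed margins of any DAG with unrestricted latent variables whose latent projection is $G$. It is irreducible, of dimension $\sum_{C\in\mathcal A(G)}\prod_{v\in C}(r_v-1)$.*

Those papers index parameters by intrinsic sets. This gives the same family $\mathcal A(G)$, because passing to the intrinsic closure enlarges a connected set without creating a sink.

Adding edges can only enlarge $\mathcal Z(G)$. Proposition 1 therefore gives:

$$\text{if } G \text{ is a subgraph of } G' \text{ and } \mathcal A(G')\subseteq\mathcal A(G), \text{ then } G \text{ and } G' \text{ are equivalent.} \tag{2}$$

The next result is the maximal arid projection of Shpitser et al. (2018). We include a proof because we need it one edge at a time.

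**Proposition 2.** *Every ADMG can be turned into a MArG in polynomial time, by additions and deletions of single edges that preserve equivalence.*

**Proof:** Apply the following rules to connected sets $R$ until they add nothing new.

- If $\sigma(R)\subseteq\{b,c\}\subseteq R$ with $b\ne c$, add $b\leftrightarrow c$.
- If $\sigma(R)=\{b\}$ and $a\in\mathrm{pa}(R)$, add $a\to b$.

If $R'$ witnesses $C$ after an addition, then $R'$ or $R'\cup R$ witnessed it before. So (2) applies. The largest candidate for $R$ is found by repeatedly passing to the district of $b$ and deleting forbidden sinks.

Now delete $a\leftrightarrow b$ wherever $a\to b$ is also present. Before these deletions, a smallest witness contains no such pair. Indeed, the rules make every parent of $a$ a parent of $b$, and every other spouse of $a$ a spouse of $b$, so $a$ could be omitted. Hence (2) applies again. The result satisfies (a1) by the second rule and (a2) by the first. $\square$

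**Proposition 3 (Verma and Pearl 1990, Chickering 1995).** *Two DAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders. In that case the edges on which they differ can be reversed one at a time, each once, so that $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$ whenever $a\to b$ is reversed.*

## 2 TRANSFORMATION BETWEEN EQUIVALENT MAXIMAL ARID GRAPHS

Section 2.1 introduces the rule and shows that it preserves equivalence. Section 2.2 extracts consequences of equivalence. Section 2.3 applies them to graphs from which the rule can remove no arrowhead, and Section 2.4 proves the theorems.

### 2.1 LEGITIMATE MARK CHANGE

**Lemma 1.** *Let $G$ and $G'$ be identical, except that the only edge between $a$ and $b$ is $a\to b$ in $G$ and $a\leftrightarrow b$ in $G'$. Let $A$ be the district of $\mathrm{pa}_G(b)$ that contains $a$. Suppose that in $G$*

*(t1) $\mathrm{pa}(A)\subseteq\mathrm{pa}(b)\setminus\{a\}$; and*

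*(t2) $\mathrm{sp}(A)\subseteq A\cup\mathrm{sp}(b)$.*

*If one of $G,G'$ is a MArG, then so is the other, and they are equivalent.*

**Proof:** Let $\tilde G$ be the union of the two graphs. It is acyclic, since by (t1) a directed path from $b$ to $a$ would pass through a parent of $b$.

Let $R$ contain $a$ and $b$ and be connected in $\tilde G$. Put $R^-=R\setminus A$. The graphs $G$ and $G'$ agree on $R^-$, and by (t2) this set is connected in both. In $G$, every member of $A\cup\mathrm{pa}(A)$ is a parent of $b$. Hence, in $G$,

$$\sigma(R^-)=\sigma(R),\qquad R^-\cup\mathrm{pa}(R^-)=R\cup\mathrm{pa}(R). \tag{3}$$

Conditions (a1) and (a2) need checking only for sets $R$ that contain both $a$ and $b$.

Suppose $G'$ is a MArG and $R$ is connected in $G$. Then $b$ has a spouse in $R$, necessarily outside $A$. So $|R^-|\ge2$, and $R$ inherits both conditions from $R^-$.

Suppose $G$ is a MArG and $R$ is connected in $G'$. If $a$ has a $G'$-child in $R$, that child is outside $A$ by (t1). Again $|R^-|\ge2$, and $R$ has the same sinks as $R^-$. Otherwise the sinks of $R$ are $a$ and the sinks of $R^-$. If there are at most two, then $R^-=\{b\}$, and the sinks $a,b$ are spouses.

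For equivalence, (3) shows that every $C\in\mathcal A(\tilde G)$ has a witness $R$ in $G$ that does not contain both $a$ and $b$. If $b\notin R$ or $a\notin C$, then $R$ also witnesses $C$ in $G'$. Otherwise $R\cup\{a\}$ does. By (2), both graphs are equivalent to $\tilde G$. $\square$

We call such a mark change, in either direction, **legitimate**. Unlike the rule for DMAGs, it allows other directed paths from $a$ to $b$.

Call $a\to b$ **covered** if $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$ and $\mathrm{sp}(a)=\mathrm{sp}(b)$.

**Lemma 2.** *In a MArG, the reversal of a covered edge consists of two legitimate mark changes.*

**Proof:** Apply Lemma 1 to $a\to b$ with $A=\{a\}$, and to $b\to a$ in the reversed graph with $A=\{b\}$. $\square$

### 2.2 CONSEQUENCES OF EQUIVALENCE

We first describe the constraint attached to a missing edge. The procedure is that of Tian and Pearl (2002).

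**Lemma 3.** *Let $H$ be a MArG, $u$ a childless vertex with parent set $P$, and $x\neq u$ a vertex not adjacent to $u$. For each strictly positive law $p$ of $Y_{V\setminus u}$ there is a linear operator $E_p$ on functions of $y_{V\setminus u}$ with the following properties.*

*(i) It is a composition of weighted averages over single variables outside $P\cup\{x\}$. The weights are obtained from $p$ by a fixed sequence of products, quotients and summations.*

*(ii) For any law in $\mathcal Z(H)$ with margin $p$, it maps the conditional probability of each value of $Y_u$, given all other variables, to a function of $y_P$ alone.*

*(iii) Suppose $p$ and $p'$ come from $H_{V\setminus u}$-models with positive mechanisms that differ only at one spouse of $u$. Then $E_p(p'/p)=1$.*

**Proof:** In an $H$-model, let $Q[R]$ be $\prod_{v\in R}f_v$ averaged over the latent variables. Summing $Q[R]$ over a sink $v$ gives $Q[R\setminus v]$. Also, $Q[R]$ is the product of the $Q[D]$ over the districts $D$ of $R$. Consequently, for a topological order and positive $Q[R]$, we have $Q[D]=\prod_{v\in D}Q[R_{\le v}]/Q[R_{<v}]$.

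Put $h_R=Q[R]/Q[R\setminus u]$, so that $h_V$ is the conditional law of $Y_u$. Starting from $R=V$, repeat two steps.

- If $R$ is not connected, replace it by the district of $u$. This leaves $h_R$ unchanged.
- If $R$ is connected and has a sink $v\notin\{u,x\}$, delete $v$. Here $v\notin P$, and $h_R$ is averaged over $y_v$ with weights proportional to $Q[R\setminus u]$.

At each stage the identities above express $Q[R\setminus u]$ in terms of $p$. These formulas define $E_p$ for every positive $p$. By (a1) and (a2), the process stops only at $R=\{u\}$, where $h_R=Q[\{u\}]$.

This proves (ii) for $H$-models. Clearing denominators extends it to $\mathcal Z(H)$, since the denominators are positive whenever $p$ is.

For (iii), let $s$ be the spouse and put a fair sign $\lambda$ on $s\leftrightarrow u$. Set $Y_u=\lambda$, and let $s$ use $f_s+\eta\lambda(f'_s-f_s)$ for a small $\eta>0$. The conditional probability of $Y_u=1$ is $\frac12(1+\eta(p'/p-1))$, while $Q[\{u\}]=\frac12$. $\square$

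It is easier to compute with Gaussian laws. In a **Gaussian $F$-model** the latent variables are standard normal, and each $Y_v$ is an affine function of its inputs plus Gaussian noise. Without intercepts, its law is $N(0,\Sigma)$ with

$$\Sigma=(I-B)^{-T}\,\Omega\,(I-B)^{-1}.$$

Here $B_{ij}$ is the coefficient of $i\to j$, and $\Omega$ is supported on the diagonal and the bi-directed edges.

Let $\Theta^F_j$ be row $j$ of $(I-B)^{-1}$, the vector of total effects of $j$. Put

$$L^F(S)=\mathrm{span}\{\Theta^F_j:j\in S\}.$$

All statements about Gaussian models concern parameters sufficiently close to $(B,\Omega)=(0,I)$. We write $E_\Sigma$ for the operator of Lemma 3 at $N(0,\Sigma)$, with integrals in place of sums.

**Lemma 4.** *Fix an operator as in Lemma 3, and let $F$ be an ADMG on the relevant variables.*

*(i) If the conclusion of Lemma 3(ii) holds for all finite $F$-models with positive mechanisms, then it holds for Gaussian $F$-models.*

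*(ii) Suppose $E_p(p'/p)=1$ for all pairs of such finite models that differ only at $s$. Then Gaussian $F$-models satisfy $E_\Sigma(y^T\Sigma^{-1}\Theta^F_s)=0$.*

**Proof:** Let $t$ collect the coefficients, latent loadings, intercepts, and deviations of the noise variances from 1. Every $(B,\Omega)$ near $(0,I)$ arises from a small $t$.

Write densities relative to standard normal measure, and expand each mechanism in $t$. The constant term is 1. A coefficient of order $d\ge1$ is a polynomial of degree at most $2d$ in the variables, and it integrates to zero in the output variable.

Fix $D$. By Gaussian quadrature there is a finitely supported law $\nu$ with more than $2D$ atoms and the moments of $N(0,1)$ up to degree $2D$. Give the latent variables the law $\nu$. Use the Taylor polynomials of order $D$ as mechanism densities relative to $\nu$. For small $t$ this is a finite $F$-model with positive mechanisms.

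Products, quotients and integrals preserve both the constant term 1 and the degree bound. So every expression in the identities at issue has the same expansion to order $D$ in the finite model as in the Gaussian one. An identity for the finite models equates the coefficients on the support of $\nu$. The degree bound then equates them everywhere.

In the Gaussian model, every such expression is the exponential of a quadratic whose coefficients are analytic in $t$. As $D$ is arbitrary, the identity holds for all small $t$. This proves (i).

For (ii), let $p'$ add an intercept $\mu$ at $s$. This shifts the mean by $\mu\Theta_s^F$. Differentiate at $\mu=0$. $\square$

**Lemma 5.** *Let $G$ and $H$ be equivalent MArGs and let $U\subseteq V$. Near the identity, the covariance matrices of Gaussian $G_U$-models and of Gaussian $H_U$-models form the same manifold $\Gamma_U$. In particular, $G$ and $H$ have the same adjacencies and unshielded colliders.*

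**Proof:** We may take $U=V$. The differential of $(B,\Omega)\mapsto\Sigma$ at $(0,I)$ is $dB+dB^T+d\Omega$. It is injective, because each pair of vertices carries at most one edge. So each graph parameterizes a manifold whose tangent space at $I$ consists of the symmetric matrices vanishing on its non-adjacent pairs.

Order $H$ topologically. For non-adjacent $x<u$, apply Lemma 3 to the subgraph on $u$ and its predecessors. Apply $E_\Sigma$ to the regression function of $Y_u$, and let $\phi_{xu}(\Sigma)$ be the coefficient of $y_x$ in the result. Since $y_x$ is never averaged,

$$\phi_{xu}(\Sigma)=\Sigma_{xu}+O(\|\Sigma-I\|^2).$$

By Lemma 4, these functions vanish on both manifolds. By dimension, their common zero set near $I$ is the manifold of $H$. This gives one inclusion, and symmetry gives the other.

Adjacencies are read off the tangent space. On an unshielded triple, the manifold imposes marginal independence for a collider and conditional independence otherwise. $\square$

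The next lemma gives a graphical test for a linear condition. Let $F$ be a MArG whose vertices are partitioned into $P,S,N$. The **$(P,S)$-closure** of $s\in S$ is the smallest set $A\ni s$ with

$$\mathrm{pa}(A)\subseteq A\cup P,\qquad \mathrm{sp}(A)\subseteq A\cup S.$$

Its members are the endpoints of **chains** $s=a_0,a_1,\dots,a_m$ of distinct vertices. In a chain, each step has either $a_i\to a_{i-1}$ with $a_i\notin P$, or $a_i\leftrightarrow a_{i-1}$ with $a_i\notin S$. We write $\mathbb R^P$ for the vectors supported on $P$, and $e_s$ for a unit vector.

**Lemma 6.** *For $s\in S$ and any vertex set $T$, the following are equivalent.*

*(i) The $(P,S)$-closure of $s$ avoids $N\cup T$.*

*(ii) In every Gaussian $F$-model there is $b\in\mathbb R^P$ such that $\Sigma(e_s-b)\in L^F(S)$ and $e_s-b$ is orthogonal to $L^F(T)$.*

**Proof:** Put $\gamma=(I-B)^{-1}(e_s-b)$. Then (ii) asks for a solution of

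$$((I-B)\gamma)_j=\delta_{js}\ \ (j\notin P),\qquad(\Omega\gamma)_j=0\ \ (j\notin S),\qquad\gamma_j=0\ \ (j\in T). \tag{4}$$

Suppose the closure $A$ avoids $N\cup T$. Seek $\gamma$ supported on $A$, imposing the first equation on $A\cap S$ and the second on $A\cap P$. This square system is close to the identity, so it is solvable. The remaining equations hold by the closure property.

Conversely, suppose a chain ends at $a_m\in N\cup T$. Give its edges small nonzero parameters, give all other edges the parameter zero, and give $\Omega$ unit diagonal. Suppose $\gamma$ solves (4).

Then $\gamma_{a_m}=0$. This is immediate if $a_m\in T$. If $a_m\in N$, both of the first two equations apply at $a_m$, and only one of them involves the last edge.

For $1\le i\le m$, use the first equation at $a_i$ if step $i$ is directed, and the second otherwise. It expresses a nonzero multiple of $\gamma_{a_{i-1}}$ in terms of $\gamma_{a_i}$ and, when $i<m$, $\gamma_{a_{i+1}}$. Working backwards gives $\gamma_s=0$. But the first equation at $s$ says that $\gamma_s=1$. $\square$

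### 2.3 LOYAL EQUIVALENT GRAPH

**Definition 3.** *A MArG is **reduced** if no legitimate mark change removes an arrowhead from it. A reduced graph obtained from $G$ by such removals is a **loyal equivalent graph (LEG)** of $G$.*

Every MArG has a LEG, found greedily. The name is due to Zhang and Spirtes, who require all bi-directed edges of a LEG to be shared by the whole equivalence class. Theorem 1 will show that ours have this property. The following lemma is the main step.

**Lemma 7.** *Let $H$ be reduced and let $G$ be any equivalent MArG. Fix a topological order of $H$. Let $U_u$ be the set of predecessors of $u$, and put $P_u=\mathrm{pa}_H(u)$ and $S_u=\mathrm{sp}_H(u)\cap U_u$. Then for every $u$:*

*(r1) no member of $S_u$ is a parent of $u$ in $G$;*

*(r2) $L^{G_U}(S_u\cap U)=L^{H_U}(S_u\cap U)$ on $\Gamma_U$, for every $U\subseteq U_u$;*

*(r3) if $i\in P_u$ has a $G$-parent in $U_u\setminus P_u$, then $i\to u$ in $G$.*

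**Proof:** We use downward induction on $u$. Write $U,P,S$ for $U_u,P_u,S_u$, and put $N=U\setminus(P\cup S)$. Closures and total effects are taken in $G_U$ or $H_U$.

Let $K$ consist of the vertices after $u$ that are not $H$-spouses of $u$. Let $K_0\subseteq K$ consist of those not adjacent to $u$; the others are $H$-children of $u$. For $K'\subseteq K$, put $T(K')=\bigcup_{k\in K'}(S_k\cap U)$. By induction, for $k\in K$ the space

$$L_k=L^G(S_k\cap U)=L^H(S_k\cap U)$$

is the same for both graphs.

*Step 1. In $H$, the $(P,S)$-closure of each $s\in S$ meets $N\cup T(K)$. If $s\notin T(K)$, it meets $N\cup T(K_0)$.*

Suppose the closure $A_0$ avoids $N\cup T(K)$. For $a\in A_0\cap S$, let $A(a)\subseteq A_0$ be the district of $P\cup\{a\}$ containing $a$.

Every spouse of $A(a)$ lies in $A(a)\cup\{u\}\cup\mathrm{sp}(u)$. For spouses before $u$, this holds because $A_0$ avoids $N$. For spouses after $u$, it holds because $A_0$ avoids $T(K)$.

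Every parent of $A(a)$ lies in $P$ or in $A_0\cap S$. They cannot all lie in $P$, since changing $a\leftrightarrow u$ to $a\to u$ would then be legitimate. So we can assign to each $a$ a parent of $A(a)$ in $A_0\cap S$. This assignment has a cycle. The sets $A(a)$ along the cycle, together with $u$, form a connected set whose only sink is $u$. This contradicts (a1).

For the second assertion, take a shortest chain from $s$ to $N\cup T(K)$. If it does not end in $N\cup T(K_0)$, then it stays in $P\cup S$ and ends at a spouse of some child $k$ of $u$. The chain together with $u$ and $k$ is then connected, and its sinks are among $s$ and $k$. By (a1) and (a2), $s\leftrightarrow k$. So $s\in T(K)$.

*Step 2. Objects common to both graphs.*

Fix $\Sigma\in\Gamma_U$. Consider the tangent vectors to $\Gamma_{U\cup\{u\}}$ at $\Sigma\oplus1$ that change only the covariances between $u$ and $U$. They form a subspace $W\subseteq\mathbb R^U$.

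Let $F$ be either graph. Let $P_1$ be the set of $F$-parents of $u$ in $U$, and let $S_1=(P\cup S)\setminus P_1$. The parameter of $i\to u$ contributes $\Sigma e_i$ to $W$. The parameter of $j\leftrightarrow u$ or $u\to j$ contributes $\Theta_j^F$. Thus

$$W=\{\Sigma b+\theta:\ b\in\mathbb R^{P_1},\ \theta\in L^F(S_1)\}. \tag{5}$$

Let $k\in K$. By (r2) at $k$, the space $L_k$ extends to a space common to both graphs on $\Gamma_{U\cup\{u\}}$. Move along a curve with velocity $w\in W$, and carry $\theta'\in L_k$ smoothly within this space. Let $D_k(w,\theta')$ be the derivative of its $u$-coordinate. Total effects reach $u$ only through its parents, so

$$D_k(\Sigma b+\theta,\ \theta')=b\cdot\theta'. \tag{6}$$

Neither $W$ nor $D_k$ depends on the choice of $F$.

For any partition $P_1,S_1$ of $P\cup S$, call $(F,P_1,S_1)$ *valid* if (5) and (6) hold throughout $\Gamma_U$. We have shown that $(H,P,S)$ and $(G,P',S')$ are valid, where $P'=\mathrm{pa}_G(u)\cap U$ and $S'=(P\cup S)\setminus P'$.

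Call a vertex $i$ *$K'$-free* if, throughout $\Gamma_U$,

$$\Sigma e_i\in W\quad\text{and}\quad D_k(\Sigma e_i,\theta')=\theta'_i\ \text{ for all }k\in K',\ \theta'\in L_k.$$

For a valid triple, every member of $P_1$ is $K$-free. By Lemma 6, a member of $S_1$ is $K'$-free exactly when its $(P_1,S_1)$-closure in $F$ avoids $N\cup T(K')$.

*Step 3. Proof of (r1) and (r3).*

By Step 1, no member of $S$ is $K$-free. Hence $P'\subseteq P$, which is (r1).

Suppose $i\in P\setminus P'$ has a $G$-parent $j\in U\setminus P$. Since $i$ is $K$-free, its $(P',S')$-closure in $G$ avoids $N\cup T(K)$. That closure contains $j$, so $j\in S$. It also contains the closure of $j$, so $j$ is $K$-free. This contradiction proves (r3).

It follows also that $(G,P,S)$ is valid. Indeed, $W$ contains $\Sigma\mathbb R^P$ and $L^G(S)$, and these span it by dimension. Formula (6) holds on the first space by $H$ and on the second by $G$.

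For each $s\in S$ we can therefore write

$$\Theta_s^G=\Sigma b+\theta,\qquad b\in\mathbb R^P,\quad\theta\in L^H(S). \tag{7}$$

It remains to prove that $b=0$. This gives (r2) for $U$ itself. The case of a subset follows by making the other variables independent.

*Step 4. If $s\in T(K)$, then $b=0$.*

Choose $k\in K$ with $s\in S_k$. Computing $D_k(\Theta^G_s,\cdot)$ in both graphs shows that $b$ is orthogonal to $L_k$. Also $\Theta_s^G\in L_k$, so (7) places $\Sigma b$ in $L^H(S\cup(S_k\cap U))$. With $B$ the coefficient matrix for $H_U$, these facts give

$$b\cdot\Theta_j^H=0\ \ (j\in P\cap S_k),\qquad((I-B)^T\Sigma b)_j=0\ \ (j\in P\setminus S_k).$$

This square system is the identity at $\Sigma=I$. Hence $b=0$.

*Step 5. If $s\notin T(K)$, then $b=0$.*

By Step 1, $s$ is not $K_0$-free. Since $(G,P,S)$ is valid, some chain in $G$ leads from $s$ to $N\cup T(K_0)$. Take a shortest one. If it ends in $N$, call its endpoint $x$. Otherwise it ends in $S_x$ for some $x\in K_0$, and we append $x$.

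We obtain a path $s=a_0,\dots,a_m,a_{m+1}=x$ in $G$ with the following properties.

- The vertex $x$ is not adjacent to $u$.
- For $1\le i\le m$, either $a_i\in S$ and $a_i\to a_{i-1}$, or $a_i\in P$ and $a_i\leftrightarrow a_{i-1}$.
- The last edge has an arrowhead at $a_m$. When $x\in K_0$, this is (r1) at $x$.

In the subgraph of $H$ on $U\cup\{u,x\}$, the vertex $u$ is childless. Take the operator of Lemma 3 for this subgraph and the pair $u,x$. If $x\notin U$, treat laws on $U$ as laws in which $x$ has one state.

Let $p,p'$ come from finite $G_U$-models with positive mechanisms that differ only at $s$. We build a larger $G$-model on $U\cup\{u,x\}$ by adding signs. Each $a_i$ with $i\ge1$ displays an extra sign $\xi_i$ and passes a sign $\tau_i$ to $a_{i-1}$. If their edge is directed, then $\tau_i=\xi_i$. Otherwise $\tau_i$ is a fair latent sign on that edge.

Each $a_i\in S$, including $a_0$, also shares a fair sign $\lambda_i$ with $u$, and $u$ displays all these signs. This is possible because, by (r1), $G$ contains $u\to a_i$ or $u\leftrightarrow a_i$.

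Let $\xi_{m+1}=\tau_{m+1}$ be fair. For $1\le i\le m$, set

$$\xi_i=\lambda_i\tau_{i+1}\ \ (a_i\in S),\qquad\xi_i=\tau_i\tau_{i+1}\ \ (a_i\in P).$$

The original components keep their mechanisms, except that $s$ uses $f_s+\eta\lambda_0\tau_1(f'_s-f_s)$ for a small $\eta>0$.

Put $\Lambda=\prod_i\lambda_i$ and $\chi=\xi_{m+1}\prod_{a_i\in P}\xi_i$. Telescoping gives $\lambda_0\tau_1=\Lambda\chi$. The signs $\xi_1,\dots,\xi_{m+1},\Lambda$ are independent and fair. So the original components $y$ have law $p$ and are independent of $\xi$, and

$$\mathbb E[\Lambda\mid y,\xi]=\eta\,\chi\,\bigl(p'(y)/p(y)-1\bigr).$$

Apply the operator to this function. Its weights factor over $y$ and $\xi$, and it averages none of the signs in $\chi$. The result is therefore $\eta\chi\,(E_p(p'/p)-1)$.

The induced subgraphs of $G$ and $H$ are equivalent, and $\Lambda$ is a function of $Y_u$. So Lemma 3(ii) says that the result does not depend on $\xi_{m+1}$. Hence $E_p(p'/p)=1$.

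By Lemma 4, $E_\Sigma$ annihilates $y^T\Sigma^{-1}\Theta^G_s$. By Lemmas 3(iii) and 4, it annihilates $y^T\Sigma^{-1}\theta$. By (7), it therefore annihilates $b\cdot y$. But it fixes every function of $y_P$, so $b=0$. $\square$

Taking $U=\{s,j\}$ in (r2) gives a purely graphical consequence:

*(r4) If $s\in S_u$ and $j\in U_u\setminus S_u$, then $s\to j$ is in $G$ if and only if it is in $H$.*

### 2.4 THE MAIN RESULT

An edge or mark of a MArG is **invariant** if it occurs in every equivalent MArG.

**Theorem 1.** *Every bi-directed edge of a reduced MArG is invariant.*

**Proof:** Let $H$ be reduced and contain $a\leftrightarrow b$. Suppose an equivalent MArG $G$ contains $a\to b$. By (r1), $a$ precedes $b$ in no topological order of $H$. So $H$ has a directed path from $b$ to $a$.

We claim that every other vertex of this path is adjacent to $b$. Compute the tangent space (5) for the vertex $b$ and the set $V\setminus\{b\}$; that computation used no ordering. By $G$, the space contains $\Sigma e_a$. Apply Lemma 6 to $H_{V\setminus b}$, taking $T$ empty, $P=\mathrm{pa}_H(b)$, and $S$ the other neighbors of $b$. It shows that the closure of $a$ contains only neighbors of $b$. No vertex of the path is an $H$-parent of $b$, so the closure contains all of the path except $b$. This proves the claim.

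Starting from the last child of $b$ on the path, we obtain a path $b\to c_1\to\dots\to c_r=a$ in $H$. Here $r\ge2$, and $c_2,\dots,c_r$ are spouses of $b$. We show by induction that $G$ has a directed path from $b$ to $c_i$ within $\{b,c_1,\dots,c_i\}$.

For $i=1$, use (r4) at $c_2$. Given such a path to $c_i$, put $u=c_{i+1}$. The path lies in $U_u$, begins outside $P_u$, and ends in $P_u$. By (r3), its first vertex in $P_u$ is a $G$-parent of $u$, which completes the induction.

So $b$ is an ancestor of $a$ in $G$, contradicting $a\to b$. $\square$

To compare reduced graphs, we encode them as DAGs. Form $H^*$ from the directed edges of $H$ as follows. For each vertex $k$, add two new vertices $k',k''$, and make both of them parents of every spouse of $k$. Similar auxiliary vertices are used for interventional equivalence (Yang et al. 2018).

**Theorem 2.** *For reduced MArGs $G$ and $H$ on the same vertices, the following are equivalent:*

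1. *$G$ and $H$ are nested Markov equivalent;*
2. *the DAGs $G^*$ and $H^*$ are Markov equivalent;*
3. *$G$ can be turned into $H$ by reversals of covered edges, no edge being reversed twice.*

**Proof:** Assume 1. By Lemma 5 and Theorem 1, the graphs have the same adjacencies and the same bi-directed edges.

We claim that if $a\to b$ in $H$ and $b\to a$ in $G$, then $\mathrm{sp}(a)=\mathrm{sp}(b)$. By symmetry, it suffices to exclude a spouse $k$ of $a$ that is not a spouse of $b$. Such a $k$ is adjacent to $b$, since unshielded colliders agree.

If $b\to k$ in $H$, then (r4) at $k$ puts $a\to b$ in $G$, which is false. So $k\to b$ in $H$. Now order $G$ topologically, and apply Lemma 7 with the two graphs exchanged.

- If $k$ precedes $a$, then (r3) at $a$ puts $b\to a$ in $H$.
- If $a$ precedes $k$, then so does $b$, and (r4) at $k$ puts $a\to b$ in $G$.

Both conclusions are false, which proves the claim.

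The DAGs $G^*$ and $H^*$ have the same adjacencies. Consider an unshielded collider $a\to b\leftarrow c$ in $H^*$, and suppose $a\to b$ is reversed in $G^*$. Then $a$ and $b$ are original vertices with the same spouses. So they have the same auxiliary parents, and $c$ is original. Moreover $c$ is not a spouse of $b$, and hence not of $a$. The collider is therefore unshielded in $H$, contradicting Lemma 5. By symmetry and Proposition 3, statement 2 follows.

Assume 2. The auxiliary adjacencies show that $G$ and $H$ have the same bi-directed edges. The sequence of Proposition 3 reverses only original edges. At each reversal, equality of the auxiliary parents says that the endpoints have the same spouses. This gives 3.

Finally, 3 implies 1 by Lemmas 1 and 2. $\square$

**Theorem 3.** *Two MArGs $G$ and $H$ are nested Markov equivalent if and only if a sequence of legitimate mark changes turns $G$ into $H$. Every graph along the sequence is an equivalent MArG, and the sequence can be chosen to change each edge at most four times.*

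*Consequently, two arbitrary ADMGs are nested Markov equivalent if and only if they are connected by single edge additions and deletions that preserve equivalence.*

**Proof:** Sufficiency is Lemma 1. For necessity, pass from $G$ to one of its LEGs. Use Theorem 2 and Lemma 2 to reach a LEG of $H$. Then undo the removals that led from $H$ to that LEG. The three stages change an edge at most once, twice and once, respectively.

For ADMGs, first apply Proposition 2. Each legitimate mark change is an addition followed by a deletion, passing through the equivalent graph $\tilde G$ of Lemma 1. $\square$

For example, the graph (1) is reduced. Its only legitimate changes replace $1\to2$ by $1\leftrightarrow2$, or $1\to3$ by $1\leftrightarrow3$. After either change, the only legitimate change is to undo it. So its class contains exactly three MArGs.

**Corollary 1.** *Nested Markov equivalence of ADMGs is decidable in polynomial time. Moreover, let $H$ be any LEG of a MArG $G$.*

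*(i) The arrowhead at $b$ on an edge between $a$ and $b$ is invariant if and only if either $a\leftrightarrow b$ is in $H$, or $a\to b$ is in every DAG Markov equivalent to $H^*$. All invariant arrowheads can thus be found in polynomial time.*

*(ii) $G$ is nested Markov equivalent to some DMAG if and only if $H$ is a DMAG.*

**Proof:** For the test, apply Proposition 2, compute LEGs, and use Theorem 2.

Every member of the class arises from a reduced member by adding arrowheads. So an arrowhead is invariant exactly when all reduced members have it. A graph obtained from $H$ by covered reversals has only invariant bi-directed edges, so it is reduced. Thus the reduced members correspond exactly to the DAGs Markov equivalent to $H^*$. The edges common to these DAGs can be found in polynomial time (Chickering 1995). This proves (i).

For (ii), we show that legitimate removals of arrowheads and covered reversals take DMAGs to DMAGs. When $a\leftrightarrow b$ becomes $a\to b$, condition (t1) ensures that only $a$ gains descendants. By (t2), none of these is a spouse of $a$. When a covered edge $a\to b$ becomes bi-directed, there is no other directed path from $a$ to $b$. So both operations keep the graph ancestral. They keep it maximal, because they preserve adjacencies and entailed conditional independence relations. Theorem 2 now gives (ii). $\square$

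## 3 CONCLUSION

One local rule generates every nested Markov equivalence class of maximal arid graphs. To show that a score or any other quantity is constant on these classes, it is enough to check a single legitimate mark change. Once the removable arrowheads are gone, the bi-directed edges are fixed, and the remaining freedom is that of one ordinary Markov equivalence class of DAGs.

The result has three limits. First, it concerns equality constraints only, and equivalent graphs may entail different inequalities.

Second, equivalence is required for all finite state spaces. Legitimate changes preserve the model for each state space, but the converse uses large state spaces in Lemma 4 and in Step 5 of Lemma 7. We have not shown that agreement for binary variables alone implies the same conclusion.

Third, legitimacy is sufficient but not necessary for an individual mark change to preserve equivalence. In the triangle $c\to a\to b$, $c\leftrightarrow b$, changing $a\to b$ to $a\leftrightarrow b$ violates (t1), although neither graph entails any equality constraint. Theorem 3 shows that such a change can always be replaced by several legitimate ones.

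A greedy search over nested Markov models would also need an account of when one model is contained in another. We have not addressed that question.
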